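\documentclass[smallextended]{svjour3}
\smartqed
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\cd}{cd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Pstar}{\mathcal{P}^*[\mathcal{H}_L]}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\size}[1]{\langle #1\rangle}

\title{Complexity of near-optimal robust problems with a combinatorial lower level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Besançon, Anjos and Brotcorne bound the complexity of near-optimal robust problems under the assumption that the lower level stays easy when a linear constraint is added to it. We ask which combinatorial lower levels satisfy this assumption. We prove that every totally unimodular 0/1 system with $N$ solutions has near-optimal sets that encode all knapsack problems with $\Omega(\log N)$ items, whatever its number of variables. The same holds for monotone systems and matroid bases. The proof rests on an affine Sauer--Shelah lemma without logarithmic loss, which we show to be false for arbitrary 0/1 sets. For each of these lower levels, the worst near-optimal set has extension complexity $N^{\Theta(1)}$. Under exponential hardness hypotheses on the knapsack problem, which are necessary up to non-uniformity, the assumption holds if and only if the robust bilevel problem is in $\NP$, and if and only if $N$ is polynomially bounded.
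\end{abstract}

\section{Introduction}

In many bilevel models, the follower solves a classical combinatorial problem such as finding a path, an assignment or a spanning tree. Its optimality can then be checked in polynomial time, and the bilevel problem with a binary leader belongs to $\NP$.

Near-optimality robustness \cite{BAB19} requires the constraints of the leader to hold for every response within a tolerance $\delta$ of the lower-level optimum. Besançon, Anjos and Brotcorne \cite{BAB} study when this requirement leaves the complexity class unchanged. For a polynomial follower and linear constraints, their condition is membership in the class $\Pstar$: the lower level must remain polynomial with one more linear constraint and any linear objective. They note that linear programs qualify and that totally unimodular combinatorial problems need not. This leaves two questions. Which combinatorial lower levels do belong to $\Pstar$? Can the robust problem stay in $\NP$ for the others?

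A lower level whose solutions can be listed in polynomial time clearly qualifies. One could hope for further examples by restricting the network or the matrix. We show that no such restriction helps. Every totally unimodular set, monotone set or set of matroid bases $Y\subseteq\{0,1\}^n$ is at least as hard to protect against as a full cube of dimension $\Omega(\log|Y|)$ (Theorem~\ref{th:cube} and Lemma~\ref{lem:embed}). The order $\log|Y|$ is best possible, and the constant does not depend on $n$.

Two characterizations follow. The first is unconditional: linear formulations of the near-optimal sets of $Y$ have worst-case size $|Y|^{\Theta(1)}$ (Theorem~\ref{th:xc}). The second states that membership in $\Pstar$, membership of the robust problem in $\NP$, and a polynomial number of solutions are equivalent (Theorem~\ref{th:star}). It assumes that the knapsack problem is exponentially hard, and we show that an assumption of this kind is unavoidable.

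Section~\ref{sec:back} fixes the notation and reviews earlier work. Section~\ref{sec:cube} proves the structural theorem. Section~\ref{sec:bi} applies it to bilevel problems, Section~\ref{sec:multi} treats several upper levels, and Section~\ref{sec:concl} concludes.

\section{Background on near-optimality robustness and combinatorial lower levels}\label{sec:back}

Logarithms are in base two and $[n]=\{1,\dots,n\}$. For a nonempty set $Y\subseteq\{0,1\}^n$, we consider the problem
\begin{align*}
\text{(NORBiP):}\quad \min_{x,v}\ & F(x,v)\\
\text{s.t. } & x\in\{0,1\}^{n_u},\quad v\in\argmin_{y\in Y} f(x,y),\\
& G_k(x,z)\le 0\qquad \forall z\in\Zs(x;\delta),\ \forall k\in[m_u],
\end{align*}
where $\Zs(x;\delta)=\{y\in Y: f(x,y)\le f(x,v)+\delta\}$ is the \emph{near-optimal set}. The functions $F$ and $G_k$ are affine, and $f$ is affine in $y$ with coefficients affine in $x$. All data, including $\delta\ge0$, are integers written in binary. The \emph{canonical} problem imposes the constraints only for $z=v$. The \emph{adversarial problems} maximize the functions $G_k(x,\cdot)$ over $\Zs(x;\delta)$. Complexity statements refer to deciding whether some feasible solution has value at most a given bound.

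A \emph{tractable family} $\Fam$ is a collection of such sets $Y$, each with an encoding of length $\size{Y}\ge n$, over which linear functions can be minimized in polynomial time. Algorithms need only be correct on encodings of members of $\Fam$. Following \cite{BAB}, $\Fam$ is in $\Pstar$ if one can also decide in polynomial time whether a point of $Y$ satisfies two given linear inequalities. One of them is the added constraint and the other is the bound on the objective.

We call $Y$ \emph{structured} if it is of one of the following kinds:
\begin{itemize}
\item \emph{totally unimodular}: $Y=P\cap\mathbb Z^n$ with $P=\{y:Ay\le b\}$, where $A$ is totally unimodular, $b$ is integral, and the system includes $0\le y\le 1$;
\item \emph{monotone}: $Y$ is closed under taking subsets, or under taking supersets;
\item the set of incidence vectors of the bases of a matroid.
\end{itemize}
This covers paths in acyclic networks, unit-capacity flows, assignments, closures of partial orders, spanning trees, and all packing and covering problems.

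We next review related results. Multilevel linear problems are hard for the levels of the polynomial hierarchy \cite{Jeroslow}, and matching upper bounds are given in \cite{Buchheim,SC}. General completeness theorems for robust and bilevel versions of combinatorial problems appear in \cite{GW,GOW}. They start from an $\NP$-hard nominal problem, whereas our nominal problem is polynomial.

One side constraint is known to make shortest paths, spanning trees and matchings $\NP$-hard \cite{GJ,AAN,PY}, and the exact bipartite matching polytope has exponential extension complexity \cite{JSY}. These results concern graphs chosen by the reduction. We seek a bound for \emph{every} feasible set, in the spirit of the theorem of Marx on constraint graphs \cite{Marx}. Ajtai \cite{Ajtai} and Papadimitriou, Schapira and Singer \cite{PSS} embed hard problems into arbitrary large sets through versions of the following lemma.

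\begin{proposition}[\cite{Sauer,Shelah}]\label{pr:sauer}
Let $X\subseteq\{0,1\}^k$ be nonempty, and let $d$ be the largest number of coordinates on which $X$ projects onto $\{0,1\}^d$. Then $|X|\le\sum_{i\le d}\binom ki\le(k+1)^d$.
\end{proposition}

This yields a cube of dimension $\log|Y|/\log(n+1)$. A problem on such a cube is solved by enumeration in polynomial time as long as $|Y|\le n^{O(\log n)}$, so the lemma cannot locate the boundary of $\Pstar$. Removing the denominator is our main task. We will use the estimate
\begin{equation}\label{eq:binom}
\sum_{i\le t}\binom ki\le (ek/t)^t\qquad\text{for real } 0<t\le k,
\end{equation}
and two classical properties of totally unimodular systems.

\begin{proposition}[\cite{HK,BT}]\label{pr:tu}
Let $P=\{y:Ay\le b\}$ be as above and let $k$ be a positive integer. For $q\in\mathbb R^n$, put $R(q)=\{z:\lfloor Aq\rfloor\le Az\le\lceil Aq\rceil\}$.
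\begin{enumerate}
\item $R(q)$ is a polytope with integral vertices that contains $q$. If $q\in kP$, then $R(q)\subseteq kP$.
\item Every integral $w\in kP$ is the sum of $k$ integral points of $R(w/k)$.
\end{enumerate}
\end{proposition}

The \emph{extension complexity} of a polytope is the least number of facets of a polytope of which it is an affine image. It does not increase when passing to a face or to an affine image. Let $\kappa(d)$ be the largest extension complexity of a knapsack polytope $\conv\{\xi\in\{0,1\}^d:a^\top\xi\le\alpha\}$ with $a\in\mathbb Z_+^d$ and $\alpha\in\mathbb Z_+$. The lower bound $2^{\Omega(\sqrt d)}$ of \cite{PV} was raised to $2^{\Omega(d/\log d)}$ in \cite{GJW}. The recent preprint \cite[Appendix~B.5]{Exp} proves
\begin{equation}\label{eq:kappa}
\kappa(d)\ge 2^{\Omega(d)}.
\end{equation}

\section{Cube dimension of combinatorial lower levels}\label{sec:cube}

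In this section, we replace the coordinate projections of Proposition~\ref{pr:sauer} by affine maps. These can still be built into the objective of the follower.

\begin{definition}
A \emph{cube map} of dimension $d$ for $Y\subseteq\{0,1\}^n$ is a map $\ell(y)=Ly+\ell^0$, with $L$ and $\ell^0$ integral and $|L_{ij}|\le n$, such that
\[
\{0,1\}^d\subseteq \ell(Y)\subseteq\mathbb Z_+^d .
\]
The \emph{cube dimension} $\cd(Y)$ is the largest such $d$.
\end{definition}

Each $\ell_i$ vanishes at some point of $Y$, so $0\le\ell_i\le n^2$ on $Y$. Proposition~\ref{pr:sauer} and counting give, for every $Y$,
\begin{equation}\label{eq:general}
\frac{\log|Y|}{\log(n+1)}\le\cd(Y)\le\log|Y|.
\end{equation}

\begin{example}
Let $Y$ describe the choice of one item from each of $k$ lists of length $2^j$. Coordinate projections give cubes of dimension at most $k$. Mapping each item to its binary index gives $\cd(Y)=kj=\log|Y|$. This encoding is familiar from lower bounds for $k$-SUM \cite{PW}.
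\end{example}

\begin{example}\label{ex:chain}
The totally unimodular set given by $y_1\ge\dots\ge y_n$ has only $n+1$ points, although two of them differ in all $n$ coordinates. Its points become sparse when they are described by the slacks $y_i-y_{i+1}$.
\end{example}

The first lemma extends the first example to any large family of sparse vectors. Its proof combines colour-coding \cite{AYZ} with random binning in the manner of Slepian and Wolf \cite{SW}. For an integer $r\ge1$, call a set of binary vectors \emph{$(r,\varepsilon)$-rich} if it has at least $2^{\varepsilon r}$ members, each with at most $r$ ones.

\begin{lemma}\label{lem:hash}
For every $\varepsilon\in(0,1]$ there is $\eta>0$ with the following property. For every $(r,\varepsilon)$-rich set $X$, there is a 0/1 matrix $H$ with $d\ge\eta r$ rows such that $\{0,1\}^d\subseteq HX$.
\end{lemma}

\begin{proof}
By discarding vectors, assume that $|X|\le2^r$. Fix a power of two $M$ with $1-1/M\ge2^{-\varepsilon/4}$, and then a positive integer $Q$ with $(e(M+1)Q)^{1/Q}\le2^{\varepsilon/4}$. We pass to a subset three times, each time keeping a fraction at least $2^{-\varepsilon r/4}$.

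\emph{Step 1.} Colour the coordinates independently and uniformly with $Mr$ colours. The ones of a given vector receive distinct colours with probability at least $(1-1/M)^r$. Fix a colouring for which the set $X_1$ of vectors with this property has at least $2^{3\varepsilon r/4}$ members. We view $\xi\in X_1$ as a word of length $Mr$. Its $i$-th letter is the coordinate of colour $i$ in its support, or a blank if there is none.

\emph{Step 2.} Let $N_i(\xi)$ be the number of words of $X_1$ that share their first $i$ letters with $\xi$, and put
\[
u_i(\xi)=\Big\lfloor \frac1Q\log\frac{N_{i-1}(\xi)}{N_i(\xi)}\Big\rfloor .
\]
The ratios multiply to $|X_1|\le2^r$, so $\sum_iu_i(\xi)\le r/Q$. By \eqref{eq:binom}, the number of possible vectors $u(\xi)$ is at most
\[
\binom{Mr+\lfloor r/Q\rfloor}{\lfloor r/Q\rfloor}\le(e(M+1)Q)^{r/Q}\le2^{\varepsilon r/4}.
\]
Hence a set $X_2\subseteq X_1$ of at least $2^{\varepsilon r/2}$ words has a common vector $u$.

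A \emph{rival} of $\xi\in X_2$ at position $i$ is a letter, other than its own, that follows its first $i-1$ letters in some word of $X_2$. Each rival accounts for more than a fraction $2^{-Q(u_i+1)}$ of the $N_{i-1}(\xi)$ words with this prefix. There are therefore fewer than $2^{Q(u_i+1)}$ rivals at position $i$.

\emph{Step 3.} Give each coordinate of colour $i$ an independent uniform label in $\{0,1\}^{k_i}$, where $k_i=Q(u_i+1)+2\log M$. Give the blank the label zero. Two distinct letters have the same label with probability $2^{-k_i}$. Thus the $i$-th letter of $\xi$ shares its label with a rival with probability at most $M^{-2}$.

These events are independent for distinct $i$. None of them occurs with probability at least $(1-M^{-2})^{Mr}\ge(1-1/M)^r$. Fix labels for which the set $X_3\subseteq X_2$ of words without such a collision has at least $2^{\varepsilon r/4}$ members.

Let $H'$ have one block of $k_i$ rows for each colour $i$. The column of a coordinate holds its label in the block of its colour, and zeros elsewhere. For $\xi\in X_3$, the vector $H'\xi$ is binary and lists the labels of the letters of $\xi$. At the first position where two words of $X_3$ differ, their letters are rivals, so $H'$ is injective on $X_3$.

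The matrix $H'$ has at most $Cr$ rows, where $C=1+M(Q+2\log M)$. Choose $\eta\in(0,1)$ with $(eC/\eta)^{\eta}<2^{\varepsilon/4}$. By Proposition~\ref{pr:sauer} and \eqref{eq:binom}, the set $H'X_3$ projects onto a full cube on some $d>\eta r$ rows. These rows form $H$.
\qed
\end{proof}

It remains to find sparse coordinates for a totally unimodular set. As Example~\ref{ex:chain} suggests, we look among the slacks $\sigma(y)=b-Ay$, and we write $\sigma_S$ for the slacks of a set $S$ of rows. The next proof counts decompositions by repeated halving, an idea used by Schrijver for edge-colourings of bipartite graphs \cite{Schrijver}.

\begin{lemma}\label{lem:basis}
Let $Y=P\cap\mathbb Z^n$ be totally unimodular and let $p\in P$. There is a set $S$ of $n$ linearly independent rows of $A$ such that
\[
\sigma_j(p)\le\tfrac12\quad\forall j\in S,\qquad\quad \sum_{j\in S}\sigma_j(p)\le6\log|Y|.
\]
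\end{lemma}

\begin{proof}
Build $S$ greedily, scanning the rows by increasing $\sigma_j(p)$. One of the two bounds on each variable has slack at most $1/2$, which gives the first claim. For $\theta>0$, let
\[
D(\theta)=n-\rank\{A_j:\sigma_j(p)<\theta\}.
\]
This is the number of rows of $S$ with slack at least $\theta$. Hence $D$ is non-increasing and $\sum_{j\in S}\sigma_j(p)=\int_0^\infty D(\theta)\,d\theta$.

Let $\Lambda$ be the lattice of integral $u$ such that $A_ju=0$ whenever $\sigma_j(p)<\theta$. It has rank $D(\theta)$. Put $U(\theta)=\{u\in\Lambda:\|Au\|_\infty\le1\}$. If $w\in\Lambda$ and $v$ is an integral point of $R(w/2)$, then $v\in\Lambda$ and $w-2v\in U(\theta)$. So $U(\theta)$ meets every class of $\Lambda/2\Lambda$, and $|U(\theta)|\ge2^{D(\theta)}$.

For $k=1,2,4,\dots$, let $W_k$ be the set of integral $w\in kP$ with $\|A(w-kp)\|_\infty\le3$. It contains the vertices of $R(kp)$ and is thus nonempty. Let $\nu_k$ be the minimum, over $w\in W_k$, of the number of ordered $k$-tuples of points of $Y$ with sum $w$. Then $\nu_1=1$ and $\nu_k\le|Y|^k$.

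Take $w\in W_{2k}$ and an integral $v\in R(w/2)$. Both $v$ and $w-v$ lie in $R(w/2)\subseteq kP$. For $u\in U(3/k)$, put $w'=v+u$ and $w''=w-v-u$. Then
\[
\|A(w'-kp)\|_\infty\le\|A(w/2-kp)\|_\infty+\|A(v-w/2)\|_\infty+\|Au\|_\infty\le\tfrac32+\tfrac12+1=3 .
\]
If $\sigma_j(p)\ge3/k$, this implies $A_jw'\le kb_j$. For the other rows, $A_jw'=A_jv\le kb_j$. Therefore $w'\in W_k$, and likewise $w''\in W_k$.

Distinct vectors $u$ give distinct $w'$, so concatenating decompositions of $w'$ and $w''$ shows that $\nu_{2k}\ge2^{D(3/k)}\nu_k^2$. Taking logarithms, dividing by $2k$ and summing over $k$ gives
\[
\sum_{k=1,2,4,\dots}\frac{D(3/k)}{2k}\le\log|Y| .
\]
The intervals $(3/k,6/k]$ cover the support of $D$. Hence $\int_0^\infty D\le\sum_k(3/k)D(3/k)\le6\log|Y|$.
\qed
\end{proof}

The slacks in $S$ are small on average, but they need not be binary. The next lemma removes this obstacle.

\begin{lemma}\label{lem:binary}
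There is an absolute constant $\varepsilon>0$ with the following property. For every totally unimodular $Y$ with $|Y|\ge16$, there are a set $S'$ of at most $n$ rows and an integer $r'\ge\log|Y|$ such that $\sigma_{S'}(Y)$ contains an $(r',\varepsilon)$-rich set.
\end{lemma}

\begin{proof}
Put $N=|Y|$, $M=2^{11}$ and $r=\lceil12\log N\rceil\le13\log N$. Apply Lemma~\ref{lem:basis} to the average $p$ of $Y$. The map $\sigma_S$ is injective. By Markov's inequality, the set $Y_1=\{y\in Y:\|\sigma_S(y)\|_1\le r\}$ has at least $N/2$ points.

\emph{Large entries.} The \emph{heavy part} of $y$ is the vector $\sigma_S(y)$ with its entries smaller than $M$ replaced by zero. Let $\mathcal T$ be the set of heavy parts of points of $Y_1$. Given an $M$-tuple from $\mathcal T$, choose corresponding points of $Y_1$ and let $q$ be their average. Then $\|\sigma_S(q)\|_1\le r$, and $\sigma_j(q)\ge1$ on the support of each of the $M$ heavy parts. Let $z$ be a vertex of $R(q)$ minimizing $\sum_{j\in S}\sigma_j$. Then $z\in Y_1$, and the support of $\sigma_S(z)$, which has at most $r$ elements, contains all $M$ supports.

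A member of $\mathcal T$ has at most $r/M$ nonzero entries. It is determined by its support and by the set of partial sums of these entries, which is a subset of $[r]$. By \eqref{eq:binom}, at most $(eM)^{2r/M}$ members of $\mathcal T$ are supported within the support of a given $\sigma_S(z)$. Hence $|\mathcal T|^M\le N(eM)^{2r}$, and
\[
\log|\mathcal T|\le\frac{1+26\log(eM)}{M}\log N\le\frac14\log N .
\]
Some set $Y_2\subseteq Y_1$ of at least $N^{3/4}/2\ge N^{1/2}$ points therefore has a common heavy part. Remove its support from $S$ to obtain $S'$. On $Y_2$, the map $\sigma_{S'}$ is injective and its entries are smaller than $M$.

\emph{Bounded entries.} Let $w$ be a vertex of $R(2p)$ minimizing $\sum_{j\in S}(2b_j-A_jw)$. By Lemma~\ref{lem:basis}, the vector $\omega=(2b-Aw)_{S'}$ is binary and has at most $r$ ones. Put $k=2M+1$. For $y\in Y_2$, the integral point $y+Mw$ lies in $kP$. By Proposition~\ref{pr:tu}, it is the sum of points $z^1,\dots,z^k\in Y\cap R((y+Mw)/k)$, and
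\begin{equation}\label{eq:sum}
\sum_{i=1}^k\sigma_{S'}(z^i)=\sigma_{S'}(y)+M\omega .
\end{equation}
The entries on the right are smaller than $k$, and they sum to at most $r'=(M+1)r$. Each $\sigma_{S'}(z^i)$ is a rounding of the right-hand side divided by $k$. It is therefore binary, with at most $r'$ ones.

Let $X$ be the set of all binary vectors in $\sigma_{S'}(Y)$ with at most $r'$ ones. By \eqref{eq:sum}, a point of $Y_2$ is determined by $k$ members of $X$, so $|X|^k\ge N^{1/2}$. Hence $X$ is $(r',\varepsilon)$-rich for $\varepsilon=1/(26k(M+1))$.
\qed
\end{proof}

\begin{theorem}\label{th:cube}
There is an absolute constant $\gamma>0$ such that every structured set $Y$ satisfies
\[
\gamma\log|Y|\le\cd(Y)\le\log|Y|.
\]
\end{theorem}

\begin{proof}
The case $|Y|=1$ is trivial. If $2\le|Y|<16$, a non-constant coordinate is a cube map of dimension one. Assume that $|Y|\ge16$.

If $Y$ is totally unimodular, apply Lemma~\ref{lem:hash} to the rich set of Lemma~\ref{lem:binary}, and put $\ell=H\sigma_{S'}$. Each $\ell_i$ is a sum of at most $n$ slacks. It is thus a nonnegative integer on all of $Y$, and its linear coefficients are at most $n$ in absolute value.

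In the other cases, we claim that $Y$ lies within Hamming distance $2\log|Y|$ of a binary point $y^0$. If $Y$ is closed under subsets, a point with $j$ ones forces $|Y|\ge2^j$, and we take $y^0=0$. Closure under supersets is symmetric. For a matroid, let $y^0$ represent any basis $B_0$, and let $B$ be another basis. Each subset of $B\setminus B_0$ extends to a basis by elements of $B_0$, and these bases are distinct. So $|B_0\setminus B|=|B\setminus B_0|\le\log|Y|$.

Complementing the coordinates where $y^0$ is one is an affine map. It sends $Y$ to a $(\lceil2\log|Y|\rceil,1/3)$-rich set, and we compose it with the matrix of Lemma~\ref{lem:hash}.
\qed
\end{proof}

Some structure is needed in Theorem~\ref{th:cube}, even if all real affine maps are allowed. To show this, we use the following Halász-type inequality of Ferber, Jain and Zhao \cite{FJZ}. Let $T$ be even, and let the real matrix $L$ have $T$ disjoint sets of $\rho$ linearly independent columns. If $y$ is a uniform binary vector, then $Ly$ takes any given value with probability at most $\big(2^{-T}\binom{T}{T/2}\big)^{\rho}\le T^{-\rho/2}$.

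\begin{proposition}\label{pr:counter}
For every integer $h\ge5$, there is a 0/1 set $Y$ with $|Y|\ge2$ such that no affine image of $Y$ contains a cube $\{0,1\}^d$ with $d>(4/h)\log|Y|$.
\end{proposition}

\begin{proof}
Let $\rho$ be a large integer, and put $D=h\rho$, $T=2^{4h+4}$, $t=12T$ and $n_i=3Dt^i$. Let $\Phi(Y)$ be the maximum of $|\ell(Y)\cap\{0,1\}^D|$ over all affine maps $\ell$ into $\mathbb R^D$. We construct sets $Y_i\subseteq\{0,1\}^{n_i}$ of size $2^{i\rho}$ for $i=0,\dots,h$, starting from a single point.

Given $Y_i$, split $n=n_{i+1}$ coordinates into $n_i$ blocks of size $t$. To form a \emph{random copy} of $Y_i$, select one uniform coordinate in each block, write the points of $Y_i$ in these coordinates with zeros elsewhere, and add a common uniform binary vector modulo two. The copy is an injective affine image of $Y_i$, and each of its points is uniformly distributed. Call it \emph{bad} for $\ell$ if its image under $\ell$ has more than $2^{2\rho}$ binary points. We claim that this has probability at most $2^{-2\rho}$.

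Suppose first that the linear part of $\ell$ has $T$ disjoint sets of $\rho$ independent columns. Then the image of the copy meets $\{0,1\}^D$ with probability at most $2^{2D}T^{-\rho/2}=2^{-2\rho}$. Otherwise, deleting a set $J$ of fewer than $T\rho$ columns leaves a matrix of rank less than $\rho$. At least $\rho$ coordinates of $J$ are selected with probability at most $\binom{T\rho}{\rho}t^{-\rho}\le(e/12)^\rho\le2^{-2\rho}$. If fewer are selected, the image of the copy lies in an affine space of dimension less than $2\rho$, which has at most $2^{2\rho}$ binary points. This proves the claim.

Badness depends on $\ell$ only through the $2D$ sets of binary points on which some $\ell_j$ equals $0$, or equals $1$. Each of these sets is determined by at most $n+1$ points that span it affinely. So there are at most $2^{4Dn^2}$ types of maps.

Take $2^\rho$ independent copies, and put $q=5hn_h^2$. The probability that $q$ of them are bad for the same map is at most $2^{4Dn^2}2^{\rho q}2^{-2\rho q}\le1/4$. The probability that two copies intersect is at most $2^{2D-n}\le1/4$. Avoiding both events, the union $Y_{i+1}$ of the copies has the required size and satisfies $\Phi(Y_{i+1})\le q\,\Phi(Y_i)+2^{3\rho}$.

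For fixed $h$, we have $q=O(\rho^2)$. Thus $\Phi(Y_h)\le(q+1)^h2^{3\rho}\le2^{4\rho}$ when $\rho$ is large. A cube in an affine image of $Y_h$ has dimension $d\le\log|Y_h|=D$. Padding the map with zero coordinates gives $2^d\le\Phi(Y_h)$, so $d\le4\rho$.
\qed
\end{proof}

\section{Complexity of bilevel problems with a structured lower level}\label{sec:bi}

We now turn cubes into near-optimal sets. A \emph{knapsack instance} with $d$ items consists of $a,c\in\mathbb Z_+^d$ and $\alpha,\beta\in\mathbb Z_+$. It is \emph{positive} if some $\xi\in\{0,1\}^d$ satisfies $a^\top\xi\le\alpha$ and $c^\top\xi\ge\beta$.

Let $\ell$ be a cube map of dimension $2d\ge2$ for $Y$. Put $\pi=(\ell_1,\dots,\ell_d)$ and $K=2n^2+1$, and define
\begin{equation}\label{eq:embed}
\begin{aligned}
u(y)&=\sum_{i=1}^dK^{i-1}\big(\ell_i(y)+\ell_{d+i}(y)\big), \qquad t=\sum_{i=1}^dK^{i-1},\\
f(y)&=(\alpha+1)\,u(y)+a^\top\pi(y), \qquad\qquad\ \ \delta=(\alpha+1)\,t+\alpha,\\
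G(y)&=(K\|c\|_1+1)\big(u(y)-t\big)+c^\top\pi(y)-\beta+1 .
\end{aligned}
\end{equation}
These data can be computed in polynomial time from $\ell$ and the instance.

\begin{lemma}\label{lem:embed}
Let $\Zs$ be the near-optimal set of $f$ over $Y$ with tolerance $\delta$, and let $\Zs^==\{y\in\Zs:u(y)=t\}$. Then:
\begin{enumerate}
\item $u\le t$ on $\Zs$, and $\pi(\Zs^=)=\{\xi\in\{0,1\}^d:a^\top\xi\le\alpha\}$;
\item $G\le0$ on $\Zs\setminus\Zs^=$, and $G=c^\top\pi-\beta+1$ on $\Zs^=$.
\end{enumerate}
In particular, $G\le0$ holds on all of $\Zs$ if and only if the instance is not positive.
\end{lemma}

\begin{proof}
The function $f$ is nonnegative on $Y$ and vanishes at a point with $\ell(y)=0$. Thus $\Zs=\{y\in Y:f(y)\le\delta\}$. Since $(\alpha+1)(t+1)>\delta$, we have $u\le t$ on $\Zs$.

The numbers $\ell_i(y)+\ell_{d+i}(y)$ are the digits of $u(y)$ in base $K$. So $u(y)=t$ if and only if $\ell(y)=(\xi,\mathbf 1-\xi)$ for a binary $\xi$. Every $\xi$ occurs, and such a point $y$ lies in $\Zs$ exactly when $a^\top\xi\le\alpha$. This proves the first statement. The second follows from $c^\top\pi(y)\le K\|c\|_1$.
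\qed
\end{proof}

For a continuous linear follower, the single-level reformulation of \cite{BAB19} dualizes the adversarial problems. For a combinatorial follower, the same approach calls for a linear formulation of $\conv\Zs$. Let $\chi(Y)$ be the largest extension complexity of this polytope over all linear lower-level objectives and all tolerances. The next theorem shows that listing the solutions is optimal up to a fixed power.

\begin{theorem}\label{th:xc}
There is an absolute constant $\gamma'>0$ such that every structured set $Y$ with $|Y|\ge2$ satisfies
\[
|Y|^{\gamma'}\le\chi(Y)\le|Y|.
\]
Hence all near-optimal sets of a family of structured sets have polynomial-size linear formulations if and only if $|Y|$ is polynomially bounded on the family.
\end{theorem}

\begin{proof}
Each $\conv\Zs$ is an affine image of a simplex with at most $|Y|$ vertices, which gives the upper bound. A large tolerance gives $\Zs=Y$, so $\chi(Y)\ge2$, and we may assume that $|Y|$ is large.

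Let $d=\lfloor\cd(Y)/2\rfloor$. By Lemma~\ref{lem:embed}, every knapsack polytope with $d$ items is the image under $\pi$ of the face $u=t$ of some $\conv\Zs$. Thus $\chi(Y)\ge\kappa(d)$. Theorem~\ref{th:cube} and \eqref{eq:kappa} complete the proof.
\qed
\end{proof}

For example, $\chi(Y)=2^{\Theta(\nu\log\nu)}$ for assignments of $\nu$ agents and for spanning trees of the complete graph on $\nu$ vertices. The preprint bound \eqref{eq:kappa} is used only in this theorem. The published bound of \cite{GJW} gives $\chi(Y)\ge|Y|^{\Omega(1/\log\log|Y|)}$.

We next consider arbitrary algorithms. Let $\mathrm{KP}_d$ be the problem of deciding whether a knapsack instance with $d$ items and $d^4$-bit numbers is positive. For large $d$, the bound on the bit length is no restriction, since the procedure of Frank and Tardos \cite{FT} turns any instance into an equivalent one with $O(d^3)$-bit numbers in polynomial time. We use two hypotheses.
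\begin{itemize}
\item[(K1)] There is $\varepsilon>0$ such that, for all large $d$, every Boolean circuit deciding $\mathrm{KP}_d$ has size at least $2^{\varepsilon d}$.
\item[(K2)] The same holds for nondeterministic circuits deciding the complement of $\mathrm{KP}_d$.
\end{itemize}
The exponential time hypothesis, once the customary basis for such results, was refuted in 2026 (see \cite{ETH}), and we do not use it. We know of no refutation of (K1) or (K2). Even for subset sum, the fastest algorithms known to us take time exponential in the number of items \cite{SubsetSum}.

\begin{theorem}\label{th:star}
Let $\Fam$ be a tractable family of structured sets, and consider the statements:
\begin{enumerate}
\item[(a)] $|Y|$ is bounded by a polynomial in $\size Y$ on $\Fam$;
\item[(b)] $\Fam$ is in $\Pstar$;
\item[(c)] (NORBiP) with $Y\in\Fam$ is in $\NP$.
\end{enumerate}
Then (a) implies (b), and (b) implies (c). Under (K1), statements (a) and (b) are equivalent. Under (K2), all three are equivalent.
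\end{theorem}

\begin{proof}
One linear optimization decides whether a partial assignment extends to a point of $Y$. Backtracking therefore lists $Y$ in time polynomial in $\size Y$ and $|Y|$, so (a) implies (b).

Under (b), a certificate $(x,v)$ is checked as in \cite{BAB}. We evaluate $F$, verify that $v$ is feasible and optimal for the lower level, and decide for each $k$ whether some $y\in Y$ satisfies $f(x,y)\le f(x,v)+\delta$ and $G_k(x,y)\ge1$. This gives (c).

For the converse implications, fix $Y\in\Fam$ with $d=\lfloor\cd(Y)/2\rfloor\ge1$, and fix a cube map of dimension $2d$. Since $d\le n\le\size Y$, a circuit of size polynomial in $\size Y$ computes the data \eqref{eq:embed} from an instance of $\mathrm{KP}_d$. By Lemma~\ref{lem:embed}, the instance is positive exactly when some $y\in Y$ satisfies $f(y)\le\delta$ and $G(y)\ge1$. So (b) gives a circuit of size polynomial in $\size Y$ for $\mathrm{KP}_d$.

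Likewise, the instance is not positive exactly when (NORBiP) with no upper-level variable, $F=0$ and the single constraint $G\le0$ is feasible. So (c) gives a nondeterministic circuit of size polynomial in $\size Y$ for the complement.

Under the corresponding hypothesis, we obtain $d=O(\log\size Y)$. Theorem~\ref{th:cube} then yields $\log|Y|\le(2d+1)/\gamma=O(\log\size Y)$, which is (a).
\qed
\end{proof}

The two converse implications remain valid if polynomial advice is allowed in (b) and (c). In that form, they are equivalent to the hypotheses.

\begin{proposition}
If (K1) fails, some tractable family of totally unimodular sets violates (a) and satisfies (b) with polynomial advice. If (K2) fails, the same holds with (c) in place of (b).
\end{proposition}

\begin{proof}
Choose large integers $d_1<d_2<\cdots$ such that the circuit in question for $d_j$ items has size at most $2^{d_j/j}$. Let $Y_j$ be the cube $\{0,1\}^{d_j}$, padded with zero coordinates to dimension $n_j=\max\{d_j,\lceil2^{d_j/j}\rceil\}$ and encoded by its bounds. The size $|Y_j|=2^{d_j}$ is not polynomial in $n_j$.

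A system $a^\top\xi\le\alpha$, $c^\top\xi\ge\beta$ over the cube reduces to $\mathrm{KP}_{d_j}$ in polynomial time. Indeed, we complement the variables with $a_i<0$, reject if $\alpha<0$, replace negative values of $c_i$ and $\beta$ by zero, and apply \cite{FT}. For inputs of length $L$, the circuits with $n_j\le L$ form advice of polynomial size. This gives (b) if (K1) fails. If (K2) fails, we guess $(x,v)$ and run the nondeterministic circuit once for each upper-level constraint.
\qed
\end{proof}

\begin{remark}
Two features of the model matter. First, the variables are binary. For fixed $k$, the boxes $\{0,\dots,U\}^k$ have exponentially many points in $\log U$ and belong to $\Pstar$ by Lenstra's algorithm \cite{Lenstra}.

Second, $\delta$ is part of the input. For a totally unimodular system with $m$ rows, an integral optimal dual solution $\lambda\ge0$ gives $f(x,y)-f(x,v)=\lambda^\top\sigma(y)$. Fixing the slacks with $\lambda_j>0$ splits $\Zs(x;\delta)$ into at most $(m+1)^\delta$ totally unimodular sets, so (NORBiP) is in $\NP$ for every fixed $\delta$. A related result for perfect matchings is given in \cite{EHTW}.
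\end{remark}

\section{Complexity of multilevel problems with a combinatorial bottom level}\label{sec:multi}

When the lower level has exponentially many solutions, neither structure nor a hypothesis on the knapsack problem is needed. Call $\Fam$ \emph{large} if, for every $d$, it contains a set with at least $2^d$ points and encoding length polynomial in $d$.

We consider the model $\text{GNORMP}_s$ of \cite{BAB}. The upper levels $\mathcal U_1,\dots,\mathcal U_s$ successively choose the binary blocks of $x=(x_{(1)},\dots,x_{(s)})$, and the bottom level minimizes $f(x,\cdot)$ over $Y$. Each $\mathcal U_i$ has an affine objective $F_i(x,v)$, and affine constraints that must hold on all of $\Zs(x;\delta)$.

Formally, let $O_{s+1}$ be the set of pairs $(x,v)$ with $v$ optimal for the bottom level. Let $S_i$ consist of the pairs of $O_{i+1}$ that satisfy the constraints of $\mathcal U_i$. Let $O_i$ consist of the pairs that minimize $F_i$ among the members of $S_i$ with the same $x_{(1)},\dots,x_{(i-1)}$. The problem is to minimize $F_1$ over $S_1$. The case $s=1$ is (NORBiP).

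\begin{theorem}\label{th:multi}
Let $s\ge1$ be fixed and let $\Fam$ be any large tractable family. The canonical problem with $Y\in\Fam$ is in $\Sigma_s^P$, whereas $\text{GNORMP}_s$ is $\Sigma_{s+1}^P$-complete under polynomial-time reductions with polynomial advice. Hardness holds with a single upper-level constraint. In particular, $\text{GNORMP}_s$ is not in $\Sigma_s^P$ unless the polynomial hierarchy collapses.
\end{theorem}

\begin{proof}
Membership in $S_s$ is in $\mathcal P$ for the canonical problem and in $\Pi_1^P$ for the robust one. If $S_i$ is in $\Pi_j^P$, then $O_i$ and $S_{i-1}$ are in $\Pi_{j+1}^P$. Guessing a point of $S_1$ gives both upper bounds.

For hardness, let $\psi(x,\zeta)$ be a 3-CNF formula. Let $V\in\{0,1\}$ be obtained from $\max_\zeta\psi(x,\zeta)$ by minimizing over $x_{(s)}$, maximizing over $x_{(s-1)}$, and so on alternately. Deciding whether $V=0$ for odd $s$, or whether $V=1$ for even $s$, is $\Sigma_{s+1}^P$-complete \cite{Stockmeyer}.

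Introduce one binary variable per literal and two slack bits per clause. Require complementary literals to sum to $1$, and the three literals and two slack bits of each clause to sum to $3$. Aggregating in base six gives one equation $a^\top\xi=\alpha$ in $d$ variables with $a\ge0$. With a suitable order of the variables, $\psi(x,\cdot)$ is satisfiable if and only if this equation has a binary solution beginning with $x$. By padding, we may assume that $d$ is large.

Take $Y\in\Fam$ of polynomial encoding length with at least $2^{d^2}$ points. By \eqref{eq:general}, it has a cube map $\ell$ of dimension $2d$. The pairs $(Y,\ell)$ for the relevant values of $d$ form the advice. Use the data \eqref{eq:embed} with $c=a$ and $\beta=\alpha$, and let the bottom level minimize
\[
f(y)+(\delta+1)\sum_{i}\big((1-x_i)\,\ell_i(y)+x_i\,\ell_{d+i}(y)\big),
\]
where $i$ ranges over the coordinates of $x$.

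The minimum is still zero. So $\Zs(x;\delta)$ consists of the points of $\Zs$ at which the sum vanishes. A point $y\in\Zs^=$ has this property exactly when $\pi(y)$ begins with $x$. By Lemma~\ref{lem:embed}, the maximum of $G$ over $\Zs(x;\delta)$ is $1$ if $\psi(x,\cdot)$ is satisfiable, and at most $0$ otherwise.

Give $\mathcal U_s$ an additional binary variable $\tau$ and the constraint $G(z)\le\tau$. Let $F_i=(-1)^{s-i}\tau$. The least feasible $\tau$ for a given $x$ is $\max_\zeta\psi(x,\zeta)$. By backward induction, the optimal value of the problem is $(-1)^{s-1}V$, which proves hardness.

Finally, membership in $\Sigma_s^P$ would give $\Pi_s^P\subseteq\Sigma_s^P/\mathrm{poly}$. This collapses the hierarchy by a theorem of Yap \cite{Yap}.
\qed
\end{proof}

No advice is needed when suitable sets and cube maps can be generated in polynomial time. This is the case for paths, assignments and spanning trees, using $2d$ independent two-way choices.

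\section{Conclusion}\label{sec:concl}

For totally unimodular, monotone and matroid lower levels, the number of feasible responses governs the worst-case cost of near-optimality robustness. Up to a fixed power, it is the size of the linear formulations that the near-optimal sets require. If the knapsack problem is exponentially hard, the only such lower levels in $\Pstar$ are those that can be enumerated, and the condition of \cite{BAB} is necessary for the robust problem to remain in $\NP$.

Our constant $\gamma$ is very small, and we give no efficient construction of the cube maps. We do not know whether Theorem~\ref{th:cube} extends to perfect matchings of general graphs or to common bases of two matroids. Proposition~\ref{pr:counter} rules out its extension to all 0/1 sets, but leaves open whether Theorems~\ref{th:xc} and~\ref{th:star} hold for them by another argument.

\end{document}
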